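# Auxiliary Moment Restrictions without Duality: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Beresteanu and Moosavi Ramezanzadeh (2026) determine how far a known mean, or a known conditional mean, shrinks the identified set for a best linear predictor with an interval-valued outcome. We give a shorter, self-contained proof of their formulas. One comparison of tail probabilities gives the bound, and one conditional probability attains it. The argument uses no dual problem and no approximation. It needs no separate treatment of ties, extreme values of the mean, or continuous conditioning variables. It also yields an exact formula for the gain from conditioning and removes a measurable-selection hypothesis.

## 1 Introduction

When an outcome is known only to lie in an interval, the coefficients of its best linear predictor (BLP) are identified up to a convex set. A published mean of the outcome makes that set smaller. Beresteanu and Moosavi Ramezanzadeh (2026), henceforth BMR, show that the new set is a hyperplane section of the old one. They also show that the loss in each support value is an area under a quantile function.

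We take these two statements, their Propositions 2.2 and 2.6, as the main theorem. We prove it under the original assumptions. We also prove its conditional-mean counterparts (their Propositions 2.11–2.13) and both local expansions (their Corollaries 2.7 and 2.14).

**Overview of the analysis and contributions.** After a change of measure, the task is to maximize the expectation of $s\tau$, where $s$ is a given score and $\tau\in[0,1]$ has a prescribed mean $p$. BMR introduce a dual problem, construct a cutoff and a tie fraction, and treat $p=0$ and $p=1$ separately. They then convert the value to a quantile integral. For a continuous conditioning variable they assume that optimizers can be selected measurably.

We use a sorted copy of the score, $S=q(T)$, where $q$ is its quantile function and $T$ is uniform. The argument has two steps.

1. The weight that $\tau$ puts on $\{s>z\}$ exceeds neither $p$ nor the probability of $\{s>z\}$. In the sorted copy, the event $\{T>1-p\}$ reaches this ceiling for every $z$. Hence no $\tau$ has value above $\int_{1-p}^1q$.
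2. The conditional probability of that event given $S$ is a function of the score. Applied to $s$, this function is a feasible $\tau$ with exactly that value.

Both steps are unchanged when everything is conditioned on another variable. The gain from conditioning is then the gap in Jensen's inequality for the minimum of two numbers. Cutoffs appear only in the results whose statements mention them.

**Related literature.** The unrestricted region is due to Beresteanu and Molinari (2008). The restricted regions and the width-weighted measure are due to BMR, and we keep their short normal-equation arguments.

The unconditional maximization is classical, both as the bathtub principle (Lieb and Loss, 2001) and as the dual representation of expected shortfall. Föllmer and Schied (2002) prove the latter from a tail-expectation formula and a Neyman–Pearson construction. Herdegen and Munari (2023) give an elementary proof that passes from discrete to bounded to integrable variables. The proof here needs neither that construction nor those limits.

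Our ingredients are themselves old. Step 1 is the Fréchet bound, used as in the trimming argument of Horowitz and Manski (1995), which is the closest precedent. Step 2 is the reduction of a randomized test to a sufficient statistic (Halmos and Savage, 1949), and is related to the distributional transform (Rüschendorf, 2009). Conditional bounds of this type appear in Cross and Manski (2002), Lee (2009), and Fan, Guerre, and Zhu (2017). The contribution is to combine these ideas into one argument without cases that delivers BMR's unconditional and conditional formulas together.

**Roadmap.** Section 2 states the results, Section 3 works through an example, and Section 4 concludes. Appendix A proves the one lemma we need. Appendix B derives the results from it.

## 2 Results

Work on an arbitrary probability space $(\Omega,\mathcal F,\mathbf P)$. The latent outcome $y^*$ satisfies $y_L\le y^*\le y_U$. The regressor vector is $\tilde x=(1,x')'\in\mathbb R^{d+1}$.

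**Assumption 1 (Regularity).** $E\|\tilde x\|^2<\infty$, $E[\|\tilde x\|(|y_L|+|y_U|)]<\infty$, and $Q=E[\tilde x\tilde x']$ is nonsingular.

A *selection* is a random variable $y$ with $y_L\le y\le y_U$ almost surely. Its BLP coefficient is $\theta(y)=Q^{-1}E[\tilde xy]$. The sharp identification region $\Theta^I$ is the set of all such coefficients.

Put $\Delta=y_U-y_L$ and $\Lambda=E[\Delta]$. If $\Lambda=0$, every region below is the same single point and nothing contracts. We therefore take $\Lambda>0$ and define the probability measure
$$\bar\mu(B)=E[\Delta\mathbf 1_B]/\Lambda,$$
with expectation $\bar E$.

Fix a direction $r\in\mathbb R^{d+1}$ and let $s=r'Q^{-1}\tilde x$. Assumption 1 gives $\bar E|s|<\infty$. The selections are the variables $y=y_L+\tau\Delta$ with $\tau:\Omega\to[0,1]$ measurable, and
$$r'\theta(y)=E[sy_L]+\Lambda\,\bar E[s\tau].\tag{2.1}$$
Let $F$ be the distribution function of $s$ under $\bar\mu$. Write $q(t)=\inf\{z:F(z)\ge t\}$ for its quantile function, and $u=1-F(0)$.

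### 2.1 Information on $E[y^*]$

**Assumption 2 (Known mean).** $E[y^*]=\kappa$, where $E[y_L]\le\kappa\le E[y_U]$.

Let $\Theta^I_\kappa=\{\theta(y):y\text{ a selection},\ E[y]=\kappa\}$ and $p=(\kappa-E[y_L])/\Lambda\in[0,1]$. Denote the support functions of $\Theta^I$ and $\Theta^I_\kappa$ by $h$ and $h_\kappa$. Their breadths are $w(r)=h(r)+h(-r)$ and $w_\kappa(r)=h_\kappa(r)+h_\kappa(-r)$.

**Theorem 2.1 (The value of a known mean).** *Let Assumptions 1 and 2 hold.*

*(i) We have*
$$\Theta^I_\kappa=\Theta^I\cap\{\theta:E[\tilde x]'\theta=\kappa\}.$$
*This set is nonempty, compact, and convex. Its affine dimension is at most $d$, and equals $d$ if the hyperplane meets the interior of $\Theta^I$.*

*(ii) The support values are*
$$h_\kappa(r)=E[sy_L]+\Lambda\int_{1-p}^1q(t)\,dt,\qquad h(r)=E[sy_L]+\Lambda\int_{1-u}^1q(t)\,dt.$$
*The loss $\delta_\kappa(r)=h(r)-h_\kappa(r)$ equals*
$$\delta_\kappa(r)=\Lambda\int_{\min\{1-p,\,1-u\}}^{\max\{1-p,\,1-u\}}|q(t)|\,dt,\tag{2.2}$$
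*and $w(r)-w_\kappa(r)=\delta_\kappa(r)+\delta_\kappa(-r)$.*

**Corollary 2.2 (Local loss).** *Suppose that near zero $F$ has a continuous density $f$ with $f(0)>0$. Then, as $p\to u$,*
$$\delta_\kappa(r)=\frac{\Lambda(p-u)^2}{2f(0)}+o\big((p-u)^2\big).$$

### 2.2 Information on $E[y^*\mid v]$

Let $v$ be a random element of any measurable space. It may be external to the regression or a subvector of $x$.

**Assumption 3 (Known conditional mean).** $E[y^*\mid v]=\kappa(v)$, where $E[y_L\mid v]\le\kappa(v)\le E[y_U\mid v]$ almost surely.

Let $\Theta^I_{\kappa(v)}$ be the set of coefficients of selections with $E[y\mid v]=\kappa(v)$, and let $h_{\kappa(v)}$ be its support function. Put $\kappa=E[\kappa(v)]$. Define $p(v)\in[0,1]$ by
$$\kappa(v)=E[y_L\mid v]+p(v)E[\Delta\mid v],$$
with $p(v)=0$ where $E[\Delta\mid v]=0$. Taking expectations gives $\bar E[p(v)]=p$.

Let $F_v$ and $q_v$ be the conditional distribution and quantile functions of $s$ given $v$ under $\bar\mu$. Set
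$$e_v(z)=1-F_v(z)-p(v).$$
This is the share of width available above the score level $z$, less the share that must be allocated. Superscripts $+$ and $-$ denote positive and negative parts.

Call $c$ a *pooled cutoff* if $\bar\mu(s>c)\le p\le\bar\mu(s\ge c)$. When $0<p<1$, the number $q(1-p)$ is one.

**Theorem 2.3 (The value of conditioning).** *Let Assumptions 1 and 3 hold.*

*(i) We have $\varnothing\ne\Theta^I_{\kappa(v)}\subseteq\Theta^I_\kappa\subseteq\Theta^I$. The support value is attained and equals*
$$h_{\kappa(v)}(r)=E[sy_L]+\Lambda\,\bar E\int_{1-p(v)}^1q_v(t)\,dt.\tag{2.3}$$

*(ii) The additional contraction is*
$$h_\kappa(r)-h_{\kappa(v)}(r)=\Lambda\int_{\mathbb R}\min\big\{\bar E[e_v(z)^+],\ \bar E[e_v(z)^-]\big\}\,dz.\tag{2.4}$$
*It vanishes if $p\in\{0,1\}$. It also vanishes if $p(v)=p$ and $s$ is independent of $v$ under $\bar\mu$. For any pooled cutoff $c$, it vanishes if and only if*
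$$\bar\mu(s>c\mid v)\le p(v)\le\bar\mu(s\ge c\mid v)\qquad\bar\mu\text{-a.s.}\tag{2.5}$$

*(iii) Suppose $v$ takes the values $v_1,\dots,v_M$. Put $\mu_m(B)=E[\Delta\mathbf 1_B\mathbf 1\{v=v_m\}]$, $A_m=p(v_m)\mu_m(\Omega)$, and*
$$\mathcal T_m(a)=\sup\Big\{\int s\tau\,d\mu_m:\ 0\le\tau\le1,\ \int\tau\,d\mu_m=a\Big\}.$$
*Then*
$$h_{\kappa(v)}(r)=E[sy_L]+\sum_m\mathcal T_m(A_m),\qquad h_\kappa(r)=E[sy_L]+\max_a\sum_m\mathcal T_m(a_m),$$
*where the maximum is over $0\le a_m\le\mu_m(\Omega)$ with $\sum_ma_m=\Lambda p$. Thus the two values agree exactly when $(A_m)$ is a maximizing split.*

In the setting of (iii), condition (2.5) says that $A_m=\mu_m(s>c)+\gamma_m\mu_m(s=c)$ for some $\gamma_m\in[0,1]$. This is BMR's form of the condition. Formula (2.3) also covers continuous $v$, without their hypothesis on measurable optimizers.

**Corollary 2.4 (Local gain from conditioning).** *Consider a sequence of problems as in Theorem 2.3(iii), with $0<A_m<\mu_m(\Omega)$. Let $c$ be a pooled cutoff, and let $c_m$ satisfy $\mu_m(s>c_m)\le A_m\le\mu_m(s\ge c_m)$. Suppose that $\max_m|c_m-c|\to0$. Suppose also that $F_{v_m}$ has a density $f_m$ on an open interval containing $c$ and $c_m$, and that these densities have a common modulus of continuity along the sequence. Then*
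$$h_\kappa(r)-h_{\kappa(v)}(r)=\frac12\sum_m\mu_m(\Omega)f_m(c)(c_m-c)^2+o\Big(\sum_m\mu_m(\Omega)(c_m-c)^2\Big).$$

### 2.3 Information on $E[y^*\mid x_1]$

Split $\tilde x=(\tilde x_1',x_2')'$, where $\tilde x_1=(1,x_1')'$ and $x_2\in\mathbb R^{d_2}$. Partition $\theta$ into $\theta_1,\theta_2$ and $Q$ into blocks $\Sigma_{ij}$ to match. Put
$$x_2^*=x_2-\Sigma_{21}\Sigma_{11}^{-1}\tilde x_1,\qquad\Sigma_{2\cdot1}=E[x_2^*x_2^{*\prime}].$$
Both $\Sigma_{11}$ and $\Sigma_{2\cdot1}$ are positive definite because $Q$ is.

**Proposition 2.5 (Conditioning on regressors).** *Let Assumptions 1 and 3 hold with $v=x_1$. Then $\Theta^I_{\kappa(x_1)}$ consists of the vectors*
$$\theta_2=\Sigma_{2\cdot1}^{-1}E[x_2^*y],\qquad\theta_1=\Sigma_{11}^{-1}\big(E[\tilde x_1\kappa(x_1)]-\Sigma_{12}\theta_2\big),$$
*as $y$ ranges over selections with $E[y\mid x_1]=\kappa(x_1)$. In particular, its affine dimension is at most $d_2$.*

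## 3 Numerical Illustration

Let $[y_L,y_U]=[0,1]$ and let $x=\pm1$ with equal probability. For the slope coefficient, $s=x$, and $q$ jumps from $-1$ to $1$ at $t=1/2$. With no auxiliary information, the slope lies in $[-1/2,1/2]$.

If $\kappa=3/8$, Theorem 2.1 gives the interval $[-3/8,3/8]$. Step 2 of the introduction produces the maximizer directly. It is $\tau=0$ when $x=-1$, and $\tau=\Pr(T>5/8\mid T>1/2)=3/4$ when $x=1$.

Now let $v$ be a fair coin independent of $x$, with $\kappa(v)$ equal to $0$ or $3/4$. For $-1\le z<1$, the variable $e_v(z)$ equals $1/2$ or $-1/4$. For other $z$ it does not take both signs. By (2.4), the upper bound falls by a further $2\min\{1/4,1/8\}=1/4$. By symmetry, the interval becomes $[-1/8,1/8]$.

## 4 Conclusion

BMR's formulas for means and conditional means all follow from one ceiling on upper tails and one allocation that reaches it. We have not simplified their separate results on nonlinear transformations, such as their Propositions 2.8 and 2.9. The latter contains a different difficulty. With the interval $[0,1]$ and the restriction $E[y(1-y)]=0$, the admissible selections are indicators, and the claim becomes Lyapunov's convexity theorem for the measure $\tilde x\,d\mathbf P$.

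## Appendix A. Background Results

Besides conditional expectation and Fubini's theorem, we use two textbook facts. A real random variable has a regular conditional distribution given any random element; this is needed only when $v$ has infinitely many values. The unit ball of $L^\infty(\mathbf P)$ is weak-$*$ compact (Banach–Alaoglu); this is needed only for the compactness claim in Theorem 2.1(i).

For integrable $Z$ and $0\le W\le1$, the identity $Z=\int_{\mathbb R}(\mathbf 1\{Z>z\}-\mathbf 1\{z<0\})\,dz$ and Fubini's theorem give
$$\bar E[WZ]=\int_{\mathbb R}\big(\bar E[W\mathbf 1\{Z>z\}]-\bar E[W]\mathbf 1\{z<0\}\big)\,dz.\tag{A.1}$$

**Lemma A.1.** *Among measurable $\tau:\Omega\to[0,1]$ with $\bar E[\tau\mid v]=p(v)$, the maximum of $\bar E[s\tau]$ is attained and equals*
$$\bar E\int_{1-p(v)}^1q_v(t)\,dt=\int_{\mathbb R}\Big(\bar E\min\{p(v),1-F_v(z)\}-p\,\mathbf 1\{z<0\}\Big)dz.\tag{A.2}$$

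*Proof.* Pass to $\Omega\times(0,1)$, so that $T$ is uniform and independent of $v$, and keep the symbols $\bar\mu$ and $\bar E$. Put
$$S=q_v(T),\qquad H=\{T>1-p(v)\}.$$
By the definition of a quantile, $\{S>z\}=\{T>F_v(z)\}$. So $S$ is measurable and $(v,S)$ has the law of $(v,s)$. The left side of (A.2) is $\bar E[S\mathbf 1_H]$.

*Bound.* For feasible $\tau$ and every $z$, conditioning on $v$ gives
$$\bar E[\tau\mathbf 1\{s>z\}]\le\bar E\min\{p(v),1-F_v(z)\}=\bar E[\mathbf 1_H\mathbf 1\{S>z\}].$$
Since $\bar E[\tau]=p=\bar\mu(H)$, formula (A.1) yields both $\bar E[s\tau]\le\bar E[S\mathbf 1_H]$ and the identity (A.2).

*Attainment.* Write $\bar\mu(H\mid v,S)=g(v,S)$ with $g$ measurable and $0\le g\le1$. Set $\tau=g(v,s)$, a function on $\Omega$ itself. Equality of laws and iterated expectations give
$$\bar E[\tau\mid v]=\bar\mu(H\mid v)=p(v),\qquad\bar E[s\tau]=\bar E[S\,g(v,S)]=\bar E[S\mathbf 1_H].\qquad\blacksquare$$

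## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 2.1 and Corollary 2.2

(i) The first row of $Q\theta(y)=E[\tilde xy]$ reads $E[\tilde x]'\theta(y)=E[y]$. This proves the intersection formula. The selection $y_L+p\Delta$ shows that the set is nonempty.

The set $\{0\le\tau\le1\}$ is convex and weak-$*$ compact. The map $\tau\mapsto\theta(y_L+\tau\Delta)$ is affine, and it is weak-$*$ continuous because $\tilde x\Delta$ is integrable. So $\Theta^I$ and its hyperplane section are compact and convex. The hyperplane has dimension $d$. If it meets the interior of $\Theta^I$, the section contains a nonempty relatively open subset of it.

(ii) The constraint $E[y]=\kappa$ is $\bar E[\tau]=p$. Lemma A.1 with constant $v$, together with (2.1), gives $h_\kappa(r)$.

Without the constraint, the maximum of $\bar E[s\tau]$ is $\bar E[s^+]=\int_0^1q^+$. Since $q(t)>0$ exactly when $t>1-u$, this gives $h(r)$.

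Subtracting, $\delta_\kappa(r)=\Lambda\int_{1-u}^{1-p}q(t)\,dt$ as an oriented integral. The same sign rule turns this into (2.2). Adding the losses for $r$ and $-r$ gives the breadth identity. $\blacksquare$

For the corollary, $q$ is the local inverse of $F$ near $F(0)=1-u$. Hence $q(1-u+t)=t/f(0)+o(t)$. Integrate from $t=0$ to $t=u-p$. $\blacksquare$

### B.2 Proof of Theorem 2.3 and Corollary 2.4

(i) The selection $y_L+p(v)\Delta$ is admissible, and the inclusions follow by iterated expectations. The constraint $E[y\mid v]=\kappa(v)$ says that $E[(\tau-p(v))\Delta\mathbf 1_B]=0$ for every $B\in\sigma(v)$. Equivalently, $\bar E[\tau\mid v]=p(v)$. Lemma A.1 and (2.1) give (2.3).

(ii) Use the right side of (A.2), once with constant $v$ and once with the given $v$, and subtract. The integrand is
$$\min\{p,1-F(z)\}-\bar E\min\{p(v),1-F_v(z)\}.$$
Since $p=\bar E[p(v)]$ and $F(z)=\bar E[F_v(z)]$, this equals $\min\{\bar E[e_v(z)^-],\bar E[e_v(z)^+]\}$, which proves (2.4).

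If $p\in\{0,1\}$, then $p(v)=p$ $\bar\mu$-a.s. and $e_v(z)$ has one sign. In the independent case $e_v(z)$ is nonrandom. In both cases the integrand is zero.

Let $c$ be a pooled cutoff. Then $\bar E[e_v(z)]=1-F(z)-p$ is nonnegative for $z<c$ and nonpositive for $z\ge c$. This tells us which term is the minimum in (2.4), so
$$h_\kappa(r)-h_{\kappa(v)}(r)=\Lambda\,\bar E\Big[\int_{-\infty}^ce_v(z)^-\,dz+\int_c^\infty e_v(z)^+\,dz\Big].\tag{B.1}$$
The function $e_v$ is nonincreasing and right-continuous. So the bracket vanishes exactly when $e_v(c)\le0\le e_v(c-)$, which is (2.5).

(iii) The conditional constraint is $\int\tau\,d\mu_m=A_m$ for every $m$, and $\tau$ can be chosen separately on each cell. The pooled constraint fixes only the sum of these integrals, at $\Lambda p$. The maximum over splits is attained by the split of the pooled optimizer from Lemma A.1. $\blacksquare$

For the corollary, $F_{v_m}$ is continuous at $c_m$, so $e_{v_m}(c_m)=0$. Hence $e_{v_m}(z)=\int_z^{c_m}f_m$ for $z$ between $c$ and $c_m$. By monotonicity of $e_{v_m}$, the bracket in (B.1) on cell $m$ is the oriented integral
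$$\int_c^{c_m}\int_z^{c_m}f_m(t)\,dt\,dz=\tfrac12(c_m-c)^2\big(f_m(c)+o(1)\big).$$
The $o(1)$ term is uniform in $m$ because the modulus of continuity is common. Multiply by $\Lambda\bar\mu(v=v_m)=\mu_m(\Omega)$ and sum. $\blacksquare$

### B.3 Proof of Proposition 2.5

Let $y$ be admissible and $\theta=\theta(y)$. The first block of the normal equations is
$$\Sigma_{11}\theta_1+\Sigma_{12}\theta_2=E[\tilde x_1y]=E[\tilde x_1\kappa(x_1)].$$
The residual $x_2^*$ is linear in $\tilde x$ and orthogonal to $\tilde x_1$, so
$$E[x_2^*y]=E[x_2^*\tilde x']\theta=\Sigma_{2\cdot1}\theta_2.$$
Thus the two formulas in the proposition compute $\theta(y)$ for every admissible $y$, which gives both inclusions. The dimension bound holds because $\theta_1$ is a fixed affine function of $\theta_2$. $\blacksquare$
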